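\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Belief Movement and the Cost of Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the main result of Cripps (2024): the minimax squared Hellinger cost of learning a density of H\"older smoothness $r$ from $t$ observations has order $t^{-2r/(1+2r)}$. The lower bound comes from one line of Bayes' rule and the orthogonality of martingale increments. It uses no entropy estimate, hypothesis test or information inequality.
\end{abstract}
\maketitle

\section{Introduction}

A Bayesian whose beliefs move very little cannot be learning very much. Her expected posterior variance falls by exactly the expected square of the revision to her posterior mean. We show that this identity is enough to establish how slowly a smooth density is learnt.

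The result we prove is Proposition 4 of \cite{Cripps}, the main result of that paper. It concerns densities on $[0,1]$ that are bounded above and away from zero and have H\"older smoothness $r$. It says that the minimax cost of predicting such a density from $t$ observations lies between two multiples of $t^{-2r/(1+2r)}$. We prove both bounds for every $r>0$ and $t\geq1$, with predictions that belong to the class. The $O(t^{-1})$ remainder in the original lower bound is not needed.

The rate itself is classical; see \cite{BH} and \cite{Birge}. Cripps derives it from the information-theoretic bounds of \cite{YB} and a two-sided estimate of metric entropy quoted from \cite{Lorentz}. \cite{SN} develop the entropy approach for general convex classes. For H\"older classes there are shorter routes. The upper bound follows in a few lines from the projection estimator of \cite{Cencov}, and we keep that argument. The longer half is the lower bound. One perturbs the uniform density by bumps with unknown signs and shows that the signs cannot be recovered. This is usually done with the lemma of \cite{Assouad} or with Fano's inequality, as in \cite{Yu}, \citet[Chapter 24]{vdV} and \citet[Chapter 2]{Tsybakov}. Another route is the van Trees inequality \citep{GL}, recently sharpened by \cite{Young}.

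Our contribution is a shorter proof that the signs cannot be recovered. An observation falls under at most one bump. It therefore changes the belief about at most one sign, and the change is at most twice the height of the bump. Adding up the squared changes gives the lower bound.

The ingredients of this argument are old. The bumps are those of the proofs just cited. Bounding a minimax cost by the Bayes cost under independent random signs is standard; see for example \citet[Chapter 3]{GKKW}. The identity between belief movement and variance reduction is used in repeated games by \cite{AM} and is the subject of \cite{AR}, whose terminology we borrow. We do not know of an earlier proof of this rate that combines them as we do.

Section 2 shows the idea in an example and Section 3 sets up the notation. Section 4 states two general bounds and the main result. Section 5 compares the proof with earlier ones and takes up two side questions. The proofs are in the Appendix.

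\section{An Example of a Learning Problem}

Here is a discrete version of Cripps's manager who learns a worker's skills. There are $m$ pairs of tasks. In each pair the worker is slightly better at one task, selected by an independent fair coin. Each entry in his record names a random task. A task has probability $(1+a)/2m$ if it is the better of its pair and $(1-a)/2m$ otherwise, where $0<a\leq1/2$.

An entry is informative about one pair only, and it moves the manager's probability for that pair by at most $a$. The sum of her $m$ posterior variances starts at $m/4$ and falls in expectation by at most $a^2$ per entry. So she needs at least $m/(8a^2)$ entries to halve it.

A density of smoothness $r$ has room for $m$ such features with $a$ of order $m^{-r}$. They remain unresolved until $t$ has order $m^{1+2r}$, and until then they cause a squared error of order $m^{-2r}$. This is where the exponent $2r/(1+2r)$ comes from.

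\section{The Model}

Fix $M>1$ and a nonempty set $\mathcal P$ of densities on $[0,1]$ with values in $[M^{-1},M]$. Integrals are with respect to Lebesgue measure. We write $\|\cdot\|$ for the $L_2[0,1]$ norm and $|\cdot|$ for the Euclidean norm.

A decision maker (DM) sees independent draws $X^t=(X_1,\dots,X_t)$ from an unknown $p\in\mathcal P$. A prediction $\hat p$ is a measurable function of $X^t$ with values in $\mathcal P\subset L_2$. The minimax cost is
$$
C_t:=\inf_{\hat p}\sup_{p\in\mathcal P}E_p\,h^2(p,\hat p),
\qquad
h^2(p,q):=\int(\sqrt p-\sqrt q)^2 .
$$
Since $(p-q)^2=(\sqrt p-\sqrt q)^2(\sqrt p+\sqrt q)^2$ and the last factor lies in $[4/M,4M]$,
\begin{equation}\label{hel}
\frac1{4M}\|p-q\|^2\leq h^2(p,q)\leq\frac M4\|p-q\|^2,
\qquad p,q\in\mathcal P .
\end{equation}
We can therefore work with squared $L_2$ error throughout.%
\footnote{Our bounds also hold if the DM may predict any density. Replacing $\hat p$ by $\min\{\hat p,M\}$ does not increase $h^2$. The first inequality in (\ref{hel}) holds for the truncated function, and the lower-bound proof applies to every $L_2$-valued prediction.}

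\section{Learning Efficiency and Belief Movement}

We first bound the effect of one observation on beliefs. We then give an upper bound on $C_t$ for sets that lie near a subspace, and a lower bound for sets that contain a cube. A H\"older class has both properties, with matching dimensions.

\subsection{Beliefs on a Cube}

The following family is the continuous counterpart of the example.

\begin{definition}
Let $0<a\leq1/2$. Let $b_1,\dots,b_m$ be measurable functions on $[0,1]$, at most one of which is nonzero at any point, with
$$
\int b_j=0,\qquad |b_j(x)|\leq a,\qquad\|b_j\|^2=w .
$$
For $\mu\in[-1,1]^m$ put $p_\mu:=1+\sum_j\mu_jb_j$. The densities $p_\sigma$, $\sigma\in\{-1,1\}^m$, form an $(m,a,w)$-cube.
\end{definition}

Draw $\sigma$ uniformly from $\{-1,1\}^m$ and then draw the observations from $p_\sigma$. Let $E$ denote expectation under this joint law. The belief after $s$ observations is summarized by $\mu^s:=E(\sigma\mid X^s)$, with $\mu^0=0$.

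\begin{lemma}\label{move}
For every $s\geq1$, $|\mu^s-\mu^{s-1}|\leq2a$.
\end{lemma}

The bound does not grow with $m$. The signs remain independent under the posterior, so only one coordinate of the belief moves at a time.

\subsection{An Upper Bound on the Cost}

If every state is close to a subspace of dimension $D$, the DM need only estimate $D$ coefficients. Each is estimated by a sample mean with variance at most $M/t$. This is the argument of \cite{Cencov}.

\begin{proposition}\label{up}
If every $p\in\mathcal P$ is within distance $\delta$ of a fixed $D$-dimensional subspace of $L_2$, then
$$
C_t\leq M\left(\delta^2+\frac{MD}t\right).
$$
\end{proposition}

\subsection{A Lower Bound on the Cost}

The signs of a cube have total prior variance $m$. By Lemma \ref{move}, each observation removes at most $4a^2$ of it in expectation. Each unit that remains contributes $w$ to the squared error.

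\begin{proposition}\label{down}
If $\mathcal P$ contains an $(m,a,w)$-cube, then
$$
C_t\geq\frac w{4M}\,(m-4a^2t).
$$
\end{proposition}

\subsection{Learning Efficiency for H\"older Densities}

We now specialize to the class studied by Cripps.

\begin{definition}
Let $n\geq0$ be an integer, $\alpha\in(0,1]$ and $\lambda>0$. The class $\mathcal P^{\alpha,n,\lambda}$ consists of the $n$ times differentiable densities $p:[0,1]\to[M^{-1},M]$ with $|p^{(k)}|\leq\lambda$ for $1\leq k\leq n-1$ and
\begin{equation}\label{holder}
|p^{(n)}(x)-p^{(n)}(x')|\leq\lambda|x-x'|^\alpha,\qquad x,x'\in[0,1].
\end{equation}
\end{definition}

The original definition leaves some latitude over which derivatives are bounded by $\lambda$. The proof is unchanged if the bound is imposed on any subset of $p',\dots,p^{(n)}$. The conditions $M>1$ and $\lambda>0$ exclude only degenerate classes, for which Proposition \ref{up} gives $C_t=O(t^{-1})$.

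\begin{proposition}[Cripps's Proposition 4]\label{main}
Let $\mathcal P=\mathcal P^{\alpha,n,\lambda}$ and $r=n+\alpha$. There are constants $C,C'>0$, depending only on the parameters of the class, such that for every $t\geq1$
$$
C'\,t^{\frac{-2r}{1+2r}}\leq C_t\leq C\,t^{\frac{-2r}{1+2r}} .
$$
\end{proposition}

One partition of $[0,1]$, into about $t^{1/(1+2r)}$ equal cells, serves for both bounds. A polynomial on each cell gives the subspace for Proposition \ref{up}. A bump on each cell gives the cube for Proposition \ref{down}.

\section{Comparisons and Further Issues}

The proof in \cite{Cripps} uses upper and lower estimates of the metric entropy of the class, a divergence bound for mixtures over a cover, the chain rule for divergence, and Fano's inequality. None of these appears here. The textbook proofs are a harder benchmark. They share with ours a bias--variance calculation and the construction of the bumps. The table lists what each method must still prove once the bumps are in hand.

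\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lp{0.7\textwidth}}
\hline
Fano & A large, well-separated set of vertices; a reduction to testing; Fano's inequality; additivity of divergence; the divergence between vertices.\\
Assouad & A reduction to tests between neighboring vertices; a bound on the error of a test by total variation; Le Cam's or Pinsker's inequality; the product rule for the chosen divergence; its value for neighbors.\\
van Trees & A smooth prior with finite information; the van Trees inequality, by integration by parts and Cauchy--Schwarz; additivity of Fisher information; its value for the bumps.\\
This paper & Bayes' rule (\ref{bayes}); orthogonality of increments (\ref{pyth}).\\
\hline
\end{tabular}
\end{center}

The saving comes from measuring what an observation reveals in the same units as the cost. The other methods measure it by a divergence or by Fisher information, and need an inequality to convert that into a cost. In return they are more general. Our argument relies on disjoint bumps and a cost comparable to squared error, so it does not replace the bounds of \cite{YB} for arbitrary classes.

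Because the argument proceeds one observation at a time, it also covers a DM who decides when to stop. Suppose each observation has price $\pi$. She chooses an almost surely finite stopping time $\tau$ and a prediction based on the data up to $\tau$. Her minimax total cost is
$$
L(\pi):=\inf_{\tau,\hat p}\ \sup_{p\in\mathcal P^{\alpha,n,\lambda}}E_p\left(h^2(p,\hat p)+\pi\tau\right).
$$

\begin{proposition}\label{stop}
With the constants constructed in the proof of Proposition \ref{main}, for all $\pi\in(0,1]$,
$$
C'\pi^{\frac{2r}{1+4r}}\leq L(\pi)\leq(C+2)\,\pi^{\frac{2r}{1+4r}} .
$$
The fixed sample size $t=\lceil\pi^{-(1+2r)/(1+4r)}\rceil$ suffices for the upper bound.
\end{proposition}

So committing to a sample size in advance, as in Cripps's discussion of the demand for information, loses at most a constant factor.%
\footnote{The exponent $(1+2r)/(1+4r)$ also solves the first-order condition of the problem in Section 6 of \cite{Cripps}. The exponent printed there, $(1+2r)/(2+6r)$, appears to be a slip.}
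Minimax bounds for sequential density estimation go back at least to \cite{Efr}. We include this one because it needs no new idea.

Finally, our constants depend on $n$ as well as on $\alpha$, $\lambda$ and $M$. Cripps's statement lists only the last three, but the constants in his proof also involve $n$, and no single $C$ can work for all $n$. To see this, take orthonormal polynomials $e_1,\dots,e_k$ with integral zero. For $\beta$ in a small ball around $0\in\mathbb R^k$, the density $1+\sum_j\beta_je_j$ belongs to $\mathcal P^{\alpha,n,\lambda}$ for every $n$. Let $R_t$ be the minimax mean squared error for $\beta$ on this ball. If one $C$ worked for all $n$, then (\ref{hel}), Bessel's inequality and $n\to\infty$ would give $tR_t\leq4MC$. The local asymptotic minimax theorem \citep[Theorem 8.11]{vdV} gives $\liminf_t tR_t\geq\operatorname{tr}J^{-1}$ whenever the model is differentiable in quadratic mean at an interior point with nonsingular Fisher information $J$. At $\beta=0$ this holds with $J$ the identity, so $k\leq4MC$ for every $k$, which is impossible. This remark is not used in any of the proofs.

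\section{Conclusion}

Both bounds on the rate at which a smooth density is learnt follow from adding up orthogonal terms. For the upper bound these are the errors in estimated coefficients. For the lower bound they are the successive revisions of a Bayesian's beliefs.

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{\Alph{section}}
\renewcommand{\theequation}{\thesection.\arabic{equation}}

\section{Appendix}

\subsection{Proof of Lemma \ref{move}}
\begin{proof}
Suppose the current posterior is the product measure $\prod_i\frac12(1+\sigma_i\mu_i)$, whose mean is $\mu$. This holds initially with $\mu=0$. The likelihood of the next observation $x$ is $p_\sigma(x)=1+\sigma_ju$, where $j$ depends only on $x$ and $u=b_j(x)$. As $\sigma_j^2=1$,
\begin{equation}\label{bayes}
(1+\sigma_j\mu_j)(1+\sigma_ju)=(1+\mu_ju)(1+\sigma_j\mu_j'),
\qquad
\mu_j':=\frac{\mu_j+u}{1+\mu_ju}.
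\end{equation}
By Bayes' rule the new posterior is the same product with $\mu_j$ replaced by $\mu_j'$. Since $|u|\leq a\leq1/2$, the mean moves by $|\mu_j'-\mu_j|=|u|(1-\mu_j^2)/(1+\mu_ju)\leq2a$.
\end{proof}

\subsection{Proof of Proposition \ref{up}}
\begin{proof}
Let $e_1,\dots,e_D$ be an orthonormal basis of the subspace and set $\tilde p:=\sum_k\big(t^{-1}\sum_{s\leq t}e_k(X_s)\big)e_k$. The mean of $\tilde p$ is the orthogonal projection of $p$ on the subspace, and $\operatorname{Var}_pe_k(X_1)\leq\int e_k^2\,p\leq M$. Hence
$$
E_p\|\tilde p-p\|^2=\|E_p\tilde p-p\|^2+\frac1t\sum_k\operatorname{Var}_pe_k(X_1)\leq\delta^2+\frac{MD}t .
$$
To obtain a measurable prediction in $\mathcal P$, fix $\eta>0$ and a dense sequence in $\mathcal P$. Let $\hat p$ be its first term with $\|\hat p-\tilde p\|^2\leq\inf_{q\in\mathcal P}\|q-\tilde p\|^2+\eta$. Then
$$
\|\hat p-p\|^2\leq2\|\hat p-\tilde p\|^2+2\|\tilde p-p\|^2\leq4\|\tilde p-p\|^2+2\eta .
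$$
Apply (\ref{hel}) and let $\eta\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{down}}
\begin{proof}
The sequence $0=\mu^0,\mu^1,\dots,\mu^t,\sigma$ is a martingale, so its increments are orthogonal. With Lemma \ref{move} this gives
\begin{equation}\label{pyth}
m=E|\sigma|^2=\sum_{s=1}^tE|\mu^s-\mu^{s-1}|^2+E|\sigma-\mu^t|^2\leq4a^2t+E|\sigma-\mu^t|^2 .
\end{equation}
Mean squared error is minimized by the posterior mean $E(p_\sigma\mid X^t)=p_{\mu^t}$. So every prediction satisfies
\begin{equation}\label{risk}
\sup_{p\in\mathcal P}E_p\|p-\hat p\|^2\geq E\|p_\sigma-\hat p\|^2\geq E\|p_\sigma-p_{\mu^t}\|^2=w\,E|\sigma-\mu^t|^2 .
\end{equation}
Combine this with (\ref{pyth}) and (\ref{hel}).
\end{proof}

\subsection{Proof of Proposition \ref{main}}
\begin{proof}
Divide $[0,1]$ into $m:=\lceil t^{1/(1+2r)}\rceil$ equal cells. Note that $t^{1/(1+2r)}\leq m\leq2t^{1/(1+2r)}$.

\emph{Upper bound.} The functions that are polynomials of degree at most $n$ on each cell form a space of dimension $D=(n+1)m$. On a cell with left endpoint $x_0$, the difference between $p(x)$ and its Taylor polynomial of degree $n$ at $x_0$ is
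$$
\big(p^{(n)}(\xi)-p^{(n)}(x_0)\big)\frac{(x-x_0)^n}{n!}
$$
for some $\xi\in[x_0,x]$, with $\xi=x$ if $n=0$. By (\ref{holder}) this is at most $\delta=\lambda m^{-r}$ in absolute value. Proposition \ref{up} gives the upper bound with $C=M\lambda^2+2(n+1)M^2$.

\emph{Lower bound.} Fix a nonzero $C^\infty$ function $\psi$ on $\mathbb R$ with support inside $(0,1)$ and integral zero, such as the derivative of a smooth bump. Scale it so that
$$
|\psi^{(k)}|\leq c:=\min\{1/4,\ \lambda/2,\ 1-M^{-1}\},\qquad0\leq k\leq n+1 .
$$
The functions $b_j(x):=m^{-r}\psi(mx-j+1)$, $1\leq j\leq m$, are supported in different cells. They define a cube with $a=m^{-r}/4$ and $w=\|\psi\|^2m^{-1-2r}$.

This cube lies in $\mathcal P^{\alpha,n,\lambda}$. Indeed, each $p_\sigma$ is smooth and $|(p_\sigma-1)^{(k)}|\leq c\,m^{k-r}$ for $0\leq k\leq n+1$. Thus $M^{-1}\leq p_\sigma\leq2-M^{-1}\leq M$, and $|p_\sigma^{(k)}|\leq\lambda$ for $1\leq k\leq n$. The cases $k=n$ and $k=n+1$, with the inequality $\min\{2,z\}\leq2z^\alpha$, give
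$$
|p_\sigma^{(n)}(x)-p_\sigma^{(n)}(x')|\leq c\,m^{-\alpha}\min\{2,\,m|x-x'|\}\leq\lambda|x-x'|^\alpha .
$$

Since $t\leq m^{1+2r}$, we have $4a^2t\leq m/4$. Proposition \ref{down} now yields
$$
C_t\geq\frac{3\|\psi\|^2}{16M}\,m^{-2r}\geq C'\,t^{\frac{-2r}{1+2r}},
\qquad C':=\frac{3\|\psi\|^2}{4^{r+2}M}.
$$
\end{proof}

\subsection{Proof of Proposition \ref{stop}}
\begin{proof}
For the stated sample size, $\pi t\leq2\pi^{2r/(1+4r)}$, and $C_t\leq C\pi^{2r/(1+4r)}$ by Proposition \ref{main}. This is the upper bound.

The cube in the previous proof lies in the class for every $m\geq1$. For the lower bound take $m:=\lceil\pi^{-1/(1+4r)}\rceil$ and draw $\sigma$ uniformly. We may assume $E\tau<\infty$. The stopped martingale $\mu^{\tau\wedge s}$ has orthogonal increments, so Lemma \ref{move} gives $E|\mu^{\tau\wedge s}|^2\leq4a^2E(\tau\wedge s)$. By bounded convergence, $E|\mu^\tau|^2\leq4a^2E\tau$. The posterior mean of $\sigma$ at time $\tau$ is $\mu^\tau$, so
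$$
E|\sigma-\mu^\tau|^2=m-E|\mu^\tau|^2\geq m-4a^2E\tau .
$$
Arguing as in (\ref{risk}) and using (\ref{hel}),
$$
E\left(h^2(p_\sigma,\hat p)+\pi\tau\right)\geq\frac{wm}{4M}+\left(\pi-\frac{a^2w}M\right)E\tau .
$$
The last term is nonnegative because $a^2w/M\leq m^{-1-4r}\leq\pi$. The first is $\|\psi\|^2m^{-2r}/(4M)$, which is at least $C'\pi^{2r/(1+4r)}$ because $m\leq2\pi^{-1/(1+4r)}$.
\end{proof}

\end{document}
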